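# The support of a generalized linear model with graphical structure among discrete predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Graph-based penalties for generalized linear models rest on the premise that a predictor enters the model only if it, or one of its neighbors, is marginally correlated with the response. For Gaussian predictors this is true for every link. We determine what replaces it when the predictors form a graphical model with finitely many values. Let $A$ be the set of marginally correlated predictors. A coefficient vanishes if its predictor can be cut off from $A$ by deleting at most one binary predictor outside $A$. For every graph, every $A$ and every analytic link other than the identity and the logarithm, almost every model has no other zero. Thus, in logistic regression on a tree of binary predictors, entire paths between correlated predictors enter the model. For the two exceptional links the supports are unions of fixed groups, which we identify. Under Dobrushin's condition the coefficients decay exponentially with the distance from $A$. This yields an oracle inequality for the sGLMg estimator that remains informative when every coefficient is nonzero.

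**Keywords and phrases:** Generalized linear models, graphical structure, marginal correlation, collapsibility, Dobrushin's condition, oracle inequalities.

## 1. Introduction

In high-dimensional regression the predictors often come with a graph, such as a gene network. A relevant predictor may show no marginal association with the response while the predictors around it do [3]. The graph should then tell us where to look for it.

Yu and Liu [19] make this precise for the linear model, where

$$\beta^*=\Omega\gamma,\qquad \Omega=\mathrm{Var}(X)^{-1},\qquad \gamma=\mathrm{Cov}(X,Y).\tag{1}$$

Let $\mathcal N_j$ consist of predictor $j$ and its neighbors. If $\Omega$ has the zero pattern of the graph, then (1) gives

$$\mathrm{supp}(\beta^*)\subset\bigcup_{j:\gamma_j\ne0}\mathcal N_j.\tag{2}$$

This leads to a latent group Lasso [16] with the neighborhoods as groups, and the same reasoning underlies recent variants [11]. Zhou, Zhou and Zhang [20] carry it over to generalized linear models (GLMs) and call their method sGLMg. They use the fact that (1) survives up to a scalar when $\mathbb E(X\mid\beta^{*\top}X)$ is linear, as it is for Gaussian predictors [1, 12].

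The theory in [20], however, assumes bounded predictors, and its authors remark that this sits badly with a Gaussian graph. The standard bounded graphical models are discrete, and for them linearity typically fails. Indeed, $\beta^{*\top}X$ typically determines every relevant $X_j$, so that $\mathbb E(X_j\mid\beta^{*\top}X)=X_j$. Approximate linearity in most directions [10] says nothing about zeros. We therefore ask: *for discrete predictors, which coefficients are forced to vanish by the graph and the zeros of $\gamma$?*

We answer this for all graphs and all finite sets of values. The answer depends on the link, and there are exactly two cases (Theorems 1 and 2). Consider binary predictors on a path, of which only the two ends are correlated with the response. Linear and Poisson regression have at most four nonzero coefficients. Logistic and probit regression almost always have $p$. The additional coefficients can be comparable to the largest one (Example 1). Under weak dependence they decay exponentially (Theorem 3), and sGLMg still attains a nearly parametric rate on forests of binary predictors and on grids (Theorem 4).

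The closest earlier result is due to Loh and Wainwright [13]. They show that, for binary predictors, $\Omega$ has the zero pattern of the graph when the graph has a junction tree with singleton separators. This gives Theorem 1(b) for binary predictors and the identity link. The case of the log link is a short consequence of its collapsibility [8], and on trees it is implicit in the exactness of the Bethe entropy [18]. The fact that every function of a binary variable is affine is used for GLMs in a different way in [2]. To our knowledge, the description of the support for all other links, the converse in Theorem 2 and the decay for nonlinear links are new. The converse does not follow from noncollapsibility alone, since with Gaussian predictors all links give the same zeros.

Section 2 sets up the model, and Section 3 determines the support. Section 4 treats decay and estimation. Section 5 gives an exact example, and Section 6 concludes. The proofs are in the Appendix.

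## 2. Generalized linear models with a discrete predictor graph

Let $G$ be a graph on $V=\{1,\dots,p\}$, and suppose that

$$\mathbb E(Y\mid X)=\mu(\eta),\qquad \eta=\beta_0^*+\beta^{*\top}X.$$

We make the following assumptions.

- (C1) Each $X_j$ takes values in a finite set $\mathcal X_j$, rescaled so that $\{0,1\}\subset\mathcal X_j\subset[0,1]$. The law of $X$ is positive on $\prod_j\mathcal X_j$ and Markov with respect to $G$.
- (C2) The function $\mu$ is real analytic, with $\mu'>0$, on an open interval $\Theta$ containing all values of $\eta$. Its primitive $\phi$ tends to $+\infty$ at any finite endpoint of $\Theta$.

**Remark.** Assumption (C2) covers the canonical link of every regular exponential family, as well as the probit and complementary log-log links.

We call the link *collapsible* if $\mu''/\mu'$ is constant, that is, if $\mu$ is affine or $\mu(t)=c_0+c_1e^{ct}$. Up to affine changes of scale these are the identity and log links.

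Write $J^*=\mathrm{supp}(\beta^*)$ and $\mathcal N(A)=\bigcup_{a\in A}\mathcal N_a$. A vertex $j$ is *binary* if $|\mathcal X_j|=2$. A set $T$ *separates* $i$ from $A$ if it is disjoint from $A\cup\{i\}$ and meets every path from $i$ to $A$. A *bottleneck* is a set that is empty or consists of one binary vertex.

**Definition.** The *hull* $\mathcal H(A)$ is the set of vertices that no bottleneck separates from $A$. We write $\mathcal H_a=\mathcal H(\{a\})$.

It follows from the definition that

$$\mathcal N(A)\subset\bigcup_{a\in A}\mathcal H_a\subset\mathcal H(A).$$

If all vertices are binary, Menger's theorem describes these sets. The set $\mathcal H_a$ is the union of the blocks (biconnected components) containing $a$. The hull $\mathcal H(A)$ adds to $\bigcup_a\mathcal H_a$ every vertex on a simple path between two vertices of $A$. If no vertex is binary, both sets equal the union of the connected components that meet $A$.

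## 3. Theoretical properties of the support

### 3.1. The zeros forced by the graph

**Theorem 1.** *Assume (C1) and (C2), and let $\gamma_j=0$ for all $j\notin A$.*

- *(a) For every link, $J^*\subset\mathcal H(A)$.*
- *(b) For a collapsible link, $J^*\subset\bigcup_{a\in A}\mathcal H_a$.*

### 3.2. The exact support

To show that there are no other zeros, it is enough to consider the pairwise laws

$$P_\theta(x)\propto\exp\Big\{\sum_j\theta_j(x_j)+\sum_{ij\text{ an edge of }G}\theta_{ij}(x_i,x_j)\Big\},$$

where the tables $\theta$ range over a Euclidean space. Fix the link and put $m=\mathbb EY$. Let $\mathcal P_A$ be the set of triples $(\theta,m,\gamma_A)$ arising from models with $\gamma_{A^c}=0$. The next lemma shows that these triples are coordinates for such models.

**Lemma 1.** *The set $\mathcal P_A$ is open and connected, and $(\beta_0^*,\beta^*)$ is a real analytic function on it. If $(\theta,m,\gamma_A)\in\mathcal P_A$, then $(\theta,m,s\gamma_A)\in\mathcal P_A$ for $0\le s\le1$. For fixed $\theta$ and $m=\mu(t)$, as $\gamma\to0$,*

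$$\beta^*=\frac{\Omega\gamma}{\mu'(t)}+O(\|\gamma\|_2^2),\qquad \mathbb E(Y\mid X)=m+\gamma^\top\Omega(X-\mathbb EX)+O(\|\gamma\|_2^2).\tag{3}$$

The following theorem is our main result.

**Theorem 2.** *Fix $G$, the sets $\mathcal X_j$, a link satisfying (C2), and $A\subset V$. Outside a relatively closed subset of $\mathcal P_A$ of Lebesgue measure zero,*

$$J^*=\begin{cases}\bigcup_{a\in A}\mathcal H_a&\text{if the link is collapsible},\\ \mathcal H(A)&\text{otherwise}.\end{cases}$$

Marginal screening in a GLM estimates the support of $\gamma$ [6]. Theorems 1 and 2 give the smallest enlargement of that set, based on the graph, that is certain to contain $J^*$.

### 3.3. The connections between the hull and the neighborhood groups

For binary predictors we obtain an exact criterion for the premise of sGLMg.

**Corollary 1.** *Let all predictors be binary and fix the link. Then (2) holds for every model on $G$ if and only if*

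- *(a) the link is collapsible and every block of $G$ is complete; or*
- *(b) the link is not collapsible and every vertex $i$ has at most one neighbor $u$ with $\mathcal N_u\not\subset\mathcal N_i$.*

Disjoint cliques satisfy both graph conditions. A path with at least five vertices satisfies only the first, and a cycle with at least four vertices satisfies neither.

One might instead define the graph by the precision matrix, as in [20]. By (1) and Theorem 2, the neighborhood of $a$ in that graph is $\mathcal H_a$ for almost every $\theta$. For those $\theta$, this choice makes (2) correct for Poisson regression, without any linearity condition. It does not repair (2) for a noncollapsible link when $\mathcal H(A)\ne\bigcup_a\mathcal H_a$. The support generated by two correlated predictors can be larger than the union of the supports they generate separately.

## 4. Decay of the coefficients and oracle inequalities for sGLMg

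Since $J^*$ can be all of $V$ when $|A|=2$, we next ask how large the distant coefficients are.

For $i\ne j$, let $q_{ij}$ be the largest total variation distance between the conditional laws of $X_i$ given two configurations of $X_{-i}$ that differ only at $j$. Put $Q_{ij}=\max(q_{ij},q_{ji})$ and $Q_{ii}=0$. For an Ising model with interactions $\theta_{ij}x_ix_j$ we have $Q_{ij}\le|\theta_{ij}|/4$. We add two assumptions, the first of which includes Dobrushin's condition.

- (C3) For some $\rho\in(0,1)$ and $\tau>0$, and all $i$, we have $\sum_jQ_{ij}\le\rho$ and $\mathbb E\,\mathrm{Var}(X_i\mid X_{-i})\ge\tau$.
- (C4) We have $0<\kappa_-\le\mu'\le\kappa_+$ on an interval containing all values of $\eta$.

Let $r_j$ be the graph distance from $j$ to $A$. It is finite on $J^*$ by Theorem 1.

**Theorem 3.** *Assume (C1)–(C4), and let $\gamma_{A^c}=0$. Then*

$$\sum_{j\in J^*}z^{2r_j}\beta_j^{*2}\le2\|\beta^*\|_2^2,\qquad\text{where}\quad z=1+\frac{\kappa_-\tau^2(1-\rho)^2}{\kappa_+\rho}.$$

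The constants do not depend on $p$, $|A|$ or the degrees. For linear equations, bounds of this kind go back to [4, 5], and we borrow the exponential weights of [4]. Here the equations for $\beta^*$ are nonlinear, and all predictors are coupled through the link.

Now suppose that we have $n\ge2$ independent observations from a GLM with canonical link $\mu=\phi'$ and $\Theta=\mathbb R$. Let $N_{\max}=\max_j|\mathcal N_j|$, and choose weights $1\le d_j\le\sqrt{N_{\max}}$. These include the powers of $|\mathcal N_j|$ recommended in [20]. The sGLMg penalty is

$$\|\beta\|_{G,d}=\min\Big\{\sum_jd_j\|W^{(j)}\|_2:\ \sum_jW^{(j)}=\beta,\ \mathrm{supp}(W^{(j)})\subset\mathcal N_j\Big\}.$$

We assume $|\beta_0^*|+\|\beta^*\|_1\le L$ and, unlike [20], impose this bound on the estimator. Thus $(\hat\beta_0,\hat\beta)$ minimizes

$$\frac1n\sum_{i=1}^n\big\{\phi(\beta_0+\beta^\top X^{(i)})-Y^{(i)}(\beta_0+\beta^\top X^{(i)})\big\}+\lambda\|\beta\|_{G,d}$$

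subject to $|\beta_0|+\|\beta\|_1\le L$. Assumption (C4) holds with $\kappa_\pm$ the extremes of $\phi''$ on $[-L,L]$.

**Theorem 4.** *Assume (C1) and (C3). Let $\gamma_{A^c}=0$ with $|A|=k\ge1$, and let $\log(2p)\le n$. There are constants $C_0,C$, depending only on $\phi,L,\rho,\tau,N_{\max}$ and, in (b), on $q$, with the following property. For $\lambda=C_0\sqrt{\log(2p)/n}$, with probability at least $1-1/(2p)$, the error $\|\hat\beta-\beta^*\|_2^2$ is at most*

- *(a) $Ck\log n\,\log(2p)/n$, if $G$ is a forest and the predictors are binary;*
- *(b) $Ck(\log n)^q\log(2p)/n$, if $G$ is a $q$-dimensional grid;*
- *(c) $C\{k\log(2p)/n\}^{\zeta}$ with $\zeta=\log z/\log(z\sqrt{N_{\max}})$, for any $G$ with $N_{\max}<z^2$.*

Return to logistic regression on a path with $A=\{1,p\}$. Almost every model has $J^*=V$, so the quantity $\mathcal K_G$ in Theorem 5 of [20] is at least $p/3$. Bounds based on exact sparsity are then uninformative for $p>n$. The usual bound based only on the $\ell_1$ constraint has order $\sqrt{\log p/n}$. Theorem 4(a) gives the order $\log n\log p/n$.

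## 5. An example

The following exact calculation shows that the coefficients missed by (2) need not be small.

**Example 1** ($\Omega$ is tridiagonal)**.** Take binary predictors on the path $1-2-3-4-5$, with $P(X_3=1)=\pi$. Given $X_3=s$, let $(X_2,X_1)$ and $(X_4,X_5)$ be independent and identically distributed, with

$$P(X_2=1\mid X_3=s)=p_s,\qquad P(X_1=1\mid X_2,X_3)=(1+2X_2)/5.$$

First let $Y=\mathbf 1\{U>0\}$, where

$$U=\tfrac12+3X_1-2X_2+X_3-2X_4+3X_5.$$

Given $X_3=s$, the variable $3X_1-2X_2$ equals $-2,0,1,3$ with probabilities $2p_s/5$, $4(1-p_s)/5$, $3p_s/5$, $(1-p_s)/5$. Hence $P(Y=0\mid X_3=s)=R_s(p_s)$, where

$$R_0(t)=16t/25,\qquad R_1(t)=(16t-12t^2)/25.$$

By symmetry, $\mathrm{Cov}(X_2,Y\mid X_3=s)=-p_s(1-p_s)R_s'(p_s)/2$. Therefore $\gamma_2=\gamma_3=\gamma_4=0$ exactly when

$$R_0(p_0)=R_1(p_1),\qquad(1-\pi)p_0(1-p_0)R_0'(p_0)+\pi p_1(1-p_1)R_1'(p_1)=0.\tag{4}$$

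Both equations hold at $(p_0,p_1,\pi)=(8/25,\,4/5,\,34/39)$.

Now let $Y$ follow the logistic model with linear predictor $cU$. The corresponding quadratics converge to $R_0,R_1$ as $c\to\infty$. For large $c$, keep $p_1=4/5$, solve the first equation in (4) for $p_0$, and solve the second for $\pi$. This is possible because $R_0'>0>R_1'(4/5)$, and the solutions converge to the values above. We obtain

$$\beta^*=c\,(3,-2,1,-2,3)^\top,$$

although $X_3$ and both of its neighbors are each independent of $Y$. The third entry of $\Omega\gamma$ is zero, while the third coefficient is one third of the largest.

## 6. Conclusion

For discrete predictors, the support of a GLM is governed by binary cut vertices of the predictor graph. The identity and log links give supports that are unions of fixed groups. Every other link also brings in the predictors that connect different correlated ones. Under weak dependence these extra coefficients are small enough for sGLMg to remain accurate, even though its motivating identity fails. We do not claim that the decay constant in Theorem 3 or the rates in Theorem 4 are optimal.

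## Appendix: Proofs

We drop the stars and write $f=\mu(\eta)$, so that $\mathrm{Cov}(h(X),Y)=\mathrm{Cov}(h(X),f)$ for every $h$. For $B\subset V$ put

$$S_B=\beta_B^\top X_B,\qquad g_B=\mathbb E(S_B\mid X_{B^c}).$$

Since $\eta$ takes finitely many values, (C4) always holds with some $\kappa_\pm$. Given $X_{B^c}$, the variable $f-\kappa_-S_B$ is a nondecreasing function of $S_B$. Hence

$$\mathrm{Cov}(S_B-g_B,f)=\mathbb E\,\mathrm{Cov}(S_B,f\mid X_{B^c})\ge\kappa_-\mathbb E\,\mathrm{Var}(S_B\mid X_{B^c}).\tag{5}$$

By (C1), the right side is positive unless $\beta_B=0$.

**Proof of Theorem 1.** (a) Let a bottleneck $T$ separate $i$ from $A$, and let $B$ be the component of $i$ in $G-T$. Then $\gamma$ vanishes on $B\cup T$. By the Markov property $g_B$ is a function of $X_T$, and so it is affine. The left side of (5) is therefore zero, and $\beta_B=0$.

(b) Let $i\notin\bigcup_{a\in A}\mathcal H_a$. We use induction on $|A|$. The case $A=\emptyset$ follows from (a). Otherwise choose $a\in A$ and a bottleneck $T$ separating $i$ from $a$. Let $B$ be the component of $a$ in $G-T$, so that $i\notin B\cup T$.

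Put $l=g_B$ if $\mu$ is affine. Put $l=c^{-1}\log\mathbb E(e^{cS_B}\mid X_{B^c})$ if $\mu(t)=c_0+c_1e^{ct}$. In both cases $l$ is an affine function of $X_T$, and

$$\mathbb E(Y\mid X_{B^c})=\mu(\beta_0+\beta_{B^c}^\top X_{B^c}+l).$$

This is a GLM with the same link, the same coefficient of $X_i$, and the same marginal covariances for the remaining predictors. Summing out $X_B$ from the factorization of the law leaves a factor depending only on $X_T$. Thus $X_{B^c}$ satisfies (C1) on $G-B$. Each vertex of the smaller set $A\setminus B$ is still separated from $i$ by a bottleneck in $G-B$. By induction, $\beta_i=0$. ∎

**Proof of Lemma 1.** The admissible $(\beta_0,\beta)$ form an open convex set. For fixed $\theta$, the map

$$(\beta_0,\beta)\mapsto(\mathbb Ef,\mathbb EXf)=(m,\gamma+m\mathbb EX)$$

is the gradient of $\mathbb E\phi(\eta)$. Its Jacobian is positive definite, because $\mu'>0$ and $\mathrm{Var}(X)$ is nonsingular. Hence $(\theta,\beta_0,\beta)\mapsto(\theta,m,\gamma)$ is injective, has an open image and has an analytic inverse. At $(\beta_0,\beta)=(t,0)$ we have $d\gamma=\mu'(t)\mathrm{Var}(X)\,d\beta$, which gives (3).

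Given a model and $s\in[0,1]$, the function $h=m+s(f-m)$ takes values in $\mu(\Theta)$. For each $y\in\mu(\Theta)$, the function $\phi(t)-yt$ is bounded below and tends to $+\infty$ at both ends of $\Theta$. Every configuration has positive probability, so $\mathbb E\{\phi(\tilde\eta)-h\tilde\eta\}$ attains its minimum over admissible linear predictors $\tilde\eta$. By the first-order conditions, the minimizer has parameters $(m,s\gamma)$. Thus each point of $\mathcal P_A$ is joined by a segment to the connected set $\{(\theta,m,0):m\in\mu(\Theta)\}$. ∎

**Proof of Theorem 2.** The zero set of a nonzero analytic function on a connected open set is relatively closed and null. As in faithfulness arguments [14], it therefore suffices to find one model for each vertex. By Theorem 1, and since $\mathcal P_{\{a\}}$ embeds in $\mathcal P_A$ for $a\in A$, we must prove the following claim.

> $(*)$ Suppose that $|A|=1$ or that the link is not collapsible. If $i\in\mathcal H(A)$, then $\beta_i\ne0$ somewhere on $\mathcal P_A$.

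Let $\sigma(t)=1/(1+e^{-t})$. This function is strictly concave on $(0,\infty)$. Hence, for $\epsilon>0$ and $x,x'\in\{0,1\}$,

$$\sigma(1+\epsilon x+\epsilon x')=(\text{an affine function of }x,x')+c_\epsilon xx',\qquad c_\epsilon\ne0.\tag{6}$$

We first construct two predictors that are uncorrelated with $Y$ although their product is not.

**Lemma S.1.** *Consider binary predictors in one of two settings:*

- *(i) the path $a'-a-b'$, with any link;*
- *(ii) two disjoint edges $a'-a$ and $b'-b$, with a noncollapsible link.*

*In each setting there is a model with $\gamma_{a'}=\gamma_{b'}=0$ and $\mathrm{Cov}(X_{a'}X_{b'},Y)\ne0$.*

*Proof of Lemma S.1.* (i) Take the law proportional to $\exp\{x_a(1+x_{a'}+x_{b'})\}$. Let $R$ be the residual of the linear regression of $X_a$ on $(1,X_{a'},X_{b'})$. If $\mathbb E(RX_{a'}X_{b'})$ were zero, $R$ would be orthogonal to all functions of $(X_{a'},X_{b'})$. Then $\mathbb E(X_a\mid X_{a'},X_{b'})$ would be affine, contrary to (6). For $\gamma=\epsilon e_a$, equation (3) gives $f=m+\epsilon R/\mathbb ER^2+O(\epsilon^2)$. Any small $\epsilon\ne0$ therefore works.

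(ii) Let the two pairs be independent, and let $X_{a'},X_{b'}$ be fair bits. For small $\delta>0$ set

$$P(X_a=1\mid X_{a'}=s)=P(X_b=1\mid X_{b'}=s)=\delta(1+s).$$

Fix $t\in\Theta$ and small $\alpha,\alpha'$, and consider

$$\eta=t+\alpha X_a+\alpha'X_b+yX_{a'}+y'X_{b'}.$$

Write $\Delta_\alpha h(x)=h(x+\alpha)-h(x)$ and

$$T_sh(x)=h(x+sy)+\delta(1+s)\Delta_\alpha h(x+sy).$$

Define $T'_s$ in the same way from $\alpha',y'$. Then $\mathbb E(Y\mid X_{a'}=s,X_{b'}=s')=T_sT'_{s'}\mu(t)$. The conditions $\gamma_{a'}=\gamma_{b'}=0$ read

$$(T_1-T_0)(T_0'+T_1')\mu(t)=0,\qquad(T_1'-T_0')(T_0+T_1)\mu(t)=0.$$

At $\delta=0$ they are solved by $y=y'=0$, and their Jacobian in $(y,y')$ there is $2\mu'(t)I$. The implicit function theorem gives a solution with

$$y=-\delta\,\frac{\Delta_\alpha\mu(t)}{\mu'(t)}+O(\delta^2),$$

and likewise for $y'$. Along this solution, on smooth functions and locally uniformly together with derivatives,

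$$T_1-T_0=\delta\mathcal L_\alpha+O(\delta^2),\qquad \mathcal L_\alpha h=\Delta_\alpha h-\frac{\Delta_\alpha\mu(t)}{\mu'(t)}\,h'.$$

Since $\gamma_{a'}=\gamma_{b'}=0$, it follows that

$$16\,\mathrm{Cov}(X_{a'}X_{b'},Y)=(T_1-T_0)(T_1'-T_0')\mu(t)=\delta^2\mathcal L_\alpha\mathcal L_{\alpha'}\mu(t)+O(\delta^3).$$

We are done unless $\mathcal L_\alpha\mathcal L_{\alpha'}\mu(t)=0$ for all $t$ and all small $\alpha,\alpha'$. Suppose that this is so, and put $\psi=\mu''/\mu'$. (A related condition on two independent risks appears in utility theory [17].) As $\alpha'\to0$,

$$\mathcal L_{\alpha'}\mu(x)=\tfrac12\alpha'^2\mu'(x)\{\psi(x)-\psi(t)\}+O(\alpha'^3).$$

Apply $\mathcal L_\alpha$, evaluate at $t$, divide by $\alpha'^2/2$ and let $\alpha'\to0$. With $x=t+\alpha$, we obtain

$$\mu'(x)\{\psi(x)-\psi(t)\}=\psi'(t)\{\mu(x)-\mu(t)\}$$

for all $(x,t)$ near the diagonal. Differentiating once in $t$ and once in $x$, and dividing by $\mu'(x)$, gives $-\psi(x)\psi'(t)=\psi''(t)$. One more differentiation in $x$, at $x=t$, gives $\psi'(t)^2=0$. Thus the link is collapsible, a contradiction. ∎

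Next we carry this interaction along two paths to the vertex $i$.

**Lemma S.2.** *Claim $(*)$ holds when all predictors are binary.*

*Proof of Lemma S.2.* Suppose first that $i\in\mathcal N_a$ for some $a\in A$. If $i=a$, then $\Omega_{ia}>0$. If $i\ne a$, make $X_i,X_a$ dependent and all other predictors independent, so that $\Omega_{ia}\ne0$. In both cases (3) applies with $\gamma=\epsilon e_a$.

Now let $i\in\mathcal H(A)\setminus\mathcal N(A)$. Contract $A$ to one vertex and apply Menger's theorem. This gives paths

$$i,u,\dots,a',a\qquad\text{and}\qquad i,v,\dots,b',b$$

with $a,b\in A$, whose interior vertices are distinct and lie outside $A$. We allow $u=a'$, $v=b'$ and $a=b$. On $\{a',a,b,b'\}$ use the model of Lemma S.1, in setting (i) if $a=b$ and in setting (ii) otherwise. The second case arises only when $|A|>1$.

Along the paths from $a'$ to $u$ and from $b'$ to $v$, let each new predictor agree with its predecessor with probability $2/3$, independently. Let all remaining predictors be independent, with $P(X_i=1)=\sigma(1)$. Give every added predictor the coefficient zero.

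Given the original three or four variables, each added predictor has a conditional mean that is affine in $(X_{a'},X_{b'})$. Hence $\gamma$ vanishes outside $\{a,b\}$. Also $X_u$ and $X_v$ are conditionally independent, and their conditional means are nonconstant affine functions of $X_{a'}$ and $X_{b'}$, respectively. Therefore $\mathrm{Cov}(X_uX_v,Y)\ne0$.

Add the potential $\epsilon x_i(x_u+x_v)$ and keep $(m,\gamma_A)$ fixed. By Lemma 1, for small $\epsilon>0$ we remain in $\mathcal P_A$, and $\mathrm{Cov}(X_uX_v,Y)$ remains nonzero. If $\beta_i$ were zero in this model, $f$ would be a function of $X_{-i}$. Since $\gamma_u=\gamma_v=0$, equation (6) would give

$$0=\gamma_i=\mathrm{Cov}\{\mathbb E(X_i\mid X_{-i}),f\}=c_\epsilon\,\mathrm{Cov}(X_uX_v,f)\ne0.$$

Hence $\beta_i\ne0$. ∎

We now prove $(*)$ in general. Let $W$ be the set of vertices $w$ such that $\{w\}$ separates $i$ from $A$. Since $i\in\mathcal H(A)$, none of them is binary. We first construct a model on $G$ with all predictors binary such that

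$$\gamma_j=0\ \ (j\notin A\cup W),\qquad\beta_W=0,\qquad\beta_i\ne0.\tag{7}$$

If $W=\emptyset$, Lemma S.2 provides it. Otherwise, list $W$ as $w_1,\dots,w_M$ along a shortest path from $A$ to $i$, and put $w_{M+1}=i$. Two facts follow.

1. No single vertex separates $w_1$ from $A$, or $w_{l+1}$ from $w_l$. Such a vertex would lie strictly inside the corresponding piece of the shortest path. It would also lie on every path from $i$ to $A$, and so would belong to $W$.
2. The vertex $w_l$ separates each later $w_{l'}$ from $A\cup\{w_1,\dots,w_{l-1}\}$. Otherwise pieces of the shortest path would complete a walk from $i$ to $A$ avoiding $w_l$.

Apply Theorem 1 and Lemma S.2 with the identity link, for which $\beta=\Omega\gamma$. They show that the matrix $(\Omega_{w_{l+1}w_{l'}})_{l,l'\le M}$ is triangular, with nonzero diagonal for almost every $\theta$. Lemma S.2 with the given link shows that $\beta_{w_1}\ne0$ almost everywhere on $\mathcal P_A$. Fix $(\theta,m)$ from a point with both properties. By Lemma 1 and analyticity along a segment, there are arbitrarily small $\gamma_A$ with $\beta_{w_1}\ne0$.

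Now let $\gamma_W$ vary too, and put $W'=\{w_2,\dots,w_{M+1}\}$. By (3), the maps $\gamma_W\mapsto\beta_W$ and $\gamma_W\mapsto\beta_{W'}$ have Jacobians proportional to $\Omega_{WW}$ and $\Omega_{W'W}$ at $\gamma=0$. Both are invertible. Hence, for all small $\gamma_A$, each map has exactly one zero in a fixed neighborhood of the origin.

The zero of the second map is $\gamma_W=0$, by Theorem 1(a) and fact 2. For our choice of $\gamma_A$, this is not the zero of the first map. At the zero of the first map we therefore have $\beta_W=0$ and $\beta_{W'}\ne0$. This forces $\beta_i\ne0$ and proves (7).

Finally, call these binary predictors $\xi_j$. Generate the $X_j$ independently given $\xi$, as follows.

- For $w\in W$, choose $x_w\in\mathcal X_w\cap(0,1)$. If $\xi_w=1$, put $X_w=x_w$. If $\xi_w=0$, draw $X_w$ from a law with support $\mathcal X_w\setminus\{x_w\}$ and mean $x_w$.
- For $j\notin W$, put $X_j=1$ if $\xi_j=1$. If $\xi_j=0$, let $X_j$ take each value in $\mathcal X_j\cap(0,1)$ with probability $\epsilon$, and the value $0$ otherwise.

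Each $\xi_j$ is a function of $X_j$. So, for small $\epsilon>0$, the law of $X$ is positive and pairwise on $G$.

At $\epsilon=0$ we have $X_j=\xi_j$ for $j\notin W$, while $\mathbb E(X_w\mid\xi)$ is constant for $w\in W$. With the coefficients in (7), the marginal covariances of $X$ then vanish outside $A$. Moreover, $\mathrm{Var}(X)$ is nonsingular, so the Jacobian in the proof of Lemma 1 is invertible. For small $\epsilon>0$, the implicit function theorem gives nearby coefficients with the same $(m,\gamma)$. They still satisfy $\beta_i\ne0$. ∎

**Proof of Corollary 1.** By Theorems 1 and 2, the collapsible case asks that $\mathcal H_a=\mathcal N_a$ for all $a$. This says that every block is complete.

The other case asks that $\mathcal H(A)=\mathcal N(A)$ for all $A$. If $i$ has two neighbors that are adjacent to $A=V\setminus\mathcal N_i$, then $i\in\mathcal H(A)\setminus\mathcal N(A)$. If it has at most one, the set of such neighbors is a bottleneck separating $i$ from every $A$ disjoint from $\mathcal N_i$. ∎

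**Proof of Theorem 3.** We begin with a lower bound on conditional variances.

**Lemma S.3.** *Under (C3), for every $B\subset V$ and $c\in\mathbb R^B$,*

$$\mathbb E\,\mathrm{Var}(c^\top X_B\mid X_{B^c})\ge2\tau^2\|c\|_2^2.$$

*Proof of Lemma S.3.* Put $R_j=X_j-\mathbb E(X_j\mid X_{-j})$ and $U=\sum_{j\in B}c_jR_j$. Then $\mathbb E(U\mid X_{B^c})=0$, and

$$\mathbb E(Uc^\top X_B)=\sum_jc_j^2\,\mathbb ER_j^2\ge\tau\|c\|_2^2.$$

For $i\ne j$, changing $X_i$ changes $R_j$ by at most $Q_{ij}$. Hence $|\mathbb ER_iR_j|=|\mathbb E\,\mathrm{Cov}(X_i,R_j\mid X_{-i})|\le Q_{ij}/4$. Also $\mathbb ER_j^2\le1/4$ and $\|Q\|_{\rm op}\le\rho$. Thus $\mathbb EU^2\le\|c\|_2^2/2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

Let $D=\sum_{l\ge0}Q^l$. Let $\delta_i(h)$ be the largest change in $h$ caused by changing only its $i$th argument. We use two standard facts about a positive law $P$ whose coefficients $q_{ij}$ are bounded by $Q_{ij}$.

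- Föllmer's inequality ([7]; [9, Proposition 8.34]) states that $|\mathrm{Cov}(h,\tilde h)|\le\frac14\sum_{i,j}\delta_i(h)D_{ij}\delta_j(\tilde h)$.
- Dobrushin's comparison theorem [9, Theorem 8.20] concerns a second positive law $P'$ whose conditional laws at each site $l$ are within total variation $\epsilon_l$ of those of $P$. It states that $|\mathbb E_Ph-\mathbb E_{P'}h|\le\sum_{j,l}\delta_j(h)D_{jl}\epsilon_l$.

By Theorem 1 we may discard the components that do not meet $A$. Define

$$y_i=\sum_{j:r_j>r_i}D_{ij}|\beta_j|,\qquad \tilde y_i=\sum_jD_{ij}|\beta_j|.$$

Fix an integer $r\ge0$ and let $B=\{j:r_j>r\}$. The function $g_B$ depends only on the $X_i$ with $r_i=r$. For such an $i$, compare the conditional laws of $X_B$ under two boundary configurations that differ only at $i$. The comparison theorem, with $\epsilon_l=Q_{li}$, gives

$$\delta_i(g_B)\le\sum_{j\in B}|\beta_j|(DQ)_{ji}=y_i.$$

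Also $\delta_j(f)\le\kappa_+|\beta_j|$. Since $\gamma_B=0$, the left side of (5) equals $-\mathrm{Cov}(g_B,f)$. Lemma S.3 and Föllmer's inequality now yield

$$\sum_{j:r_j>r}\beta_j^2\le K\sum_{i:r_i=r}y_i\tilde y_i,\qquad K=\frac{\kappa_+}{8\kappa_-\tau^2}.\tag{8}$$

Here $K\ge2$, because $\tau\le1/4$. Let $Z=\mathrm{diag}(z^{r_j})$. Multiplying (8) by $(z^2-1)z^{2r}$ and summing over $r$ gives

$$\|Z\beta\|_2^2-\|\beta\|_2^2\le K(z^2-1)\|Zy\|_2\|Z\tilde y\|_2.\tag{9}$$

In the sum defining $y_i$ we have $j\ne i$ and $z^{r_i-r_j}\le1/z$. Moreover, $(Q^l)_{ij}\ne0$ implies $|r_i-r_j|\le l$. Thus $ZDZ^{-1}\le\sum_l(zQ)^l$ entrywise. Since $z-1=(1-\rho)^2/(8K\rho)$, we have $1-z\rho\ge(1-\rho)/2$. It follows that

$$\|Zy\|_2\le\frac{\rho}{z(1-\rho)}\|Z\beta\|_2,\qquad\|Z\tilde y\|_2\le\frac2{1-\rho}\|Z\beta\|_2.$$

As $(z^2-1)/z\le2(z-1)$, the right side of (9) is at most $\|Z\beta\|_2^2/2$. This proves the theorem. ∎

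**Proof of Theorem 4.** We combine Theorem 3 with the usual argument for approximately sparse vectors [15]. Put $\nu=\sqrt{N_{\max}}$, so that

$$\nu^{-1}\|\cdot\|_1\le\|\cdot\|_{G,d}\le\nu\|\cdot\|_1.$$

Let $u=\hat\beta-\beta$, $u_0=\hat\beta_0-\beta_0+u^\top\mathbb EX$, $\bar u=(u_0,u)$ and $\bar X=(1,X-\mathbb EX)$. The error in the linear predictor is $\bar u^\top\bar X$, and $\|\bar u\|_1\le4L$. Lemma S.3 gives $\mathbb E(\bar u^\top\bar X)^2\ge2\tau^2\|\bar u\|_2^2$.

The conditional log moment generating function of $Y-f$ is $\phi(\eta+s)-\phi(\eta)-s\phi'(\eta)$. This is at most $Cs^2$ for $|s|\le1$. By the Bernstein and Hoeffding inequalities, with probability at least $1-1/(2p)$, all entries of

$$\mathbb P_n\{(Y-f)\bar X\}\qquad\text{and}\qquad(\mathbb P_n-\mathbb E)\bar X\bar X^\top$$

are at most $\epsilon=C\sqrt{\log(2p)/n}$ in absolute value. Here $\mathbb P_n$ denotes the sample mean. Choose $C_0$ so that $(1+2L\kappa_-)\epsilon\le\lambda/\nu$. On this event, optimality of the estimator and Taylor's formula give

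$$\kappa_-\tau^2\|\bar u\|_2^2\le\frac\lambda\nu\|\bar u\|_1+\lambda\big(\|\beta\|_{G,d}-\|\hat\beta\|_{G,d}\big).\tag{10}$$

For $S\subset V$, let $S'$ be the set of vertices at distance more than two from $S$. No neighborhood meets both $S$ and $S'$. Restricting the pieces of an optimal decomposition therefore shows that $\|\hat\beta\|_{G,d}\ge\|\hat\beta_S\|_{G,d}+\|\hat\beta_{S'}\|_{G,d}$. Consequently,

$$\|\beta\|_{G,d}-\|\hat\beta\|_{G,d}\le\nu\|u_S\|_1+2\nu\|\beta_{S^c}\|_1-\nu^{-1}\|u_{S'}\|_1.$$

When this is inserted into (10), the terms in $u_{S'}$ cancel. Since $|V\setminus S'|\le N_{\max}^2|S|$, the Cauchy–Schwarz inequality gives

$$\|u\|_2^2\le C\big\{\lambda^2(|S|+1)+\lambda\|\beta_{S^c}\|_1\big\}.$$

Let $n_r$ be the number of $j\in\mathcal H(A)$ with $r_j=r$, and take $S=\{j\in\mathcal H(A):r_j\le R\}$. By Theorems 1 and 3, for every integer $R\ge0$,

$$\|u\|_2^2\le C\Big\{\lambda^2\sum_{r\le R}n_r+\lambda\sum_{r>R}\sqrt{n_r}\,z^{-r}\Big\}.\tag{11}$$

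(a) We have $n_0+n_1\le kN_{\max}$. All other vertices of $\mathcal H(A)$ lie in the union $F$ of the paths between vertices of $A$. The leaves of the forest $F$ belong to $A$, so $F$ has fewer than $k$ branch points. Cutting $F$ at these points and at $A$ gives at most $2k$ paths. Along each path, the distance to $A$ is the minimum of two linear functions with slopes $\pm1$. It takes each value at most twice, so $n_r\le4k$ for $r\ge2$. Taking $R=\lceil C\log n\rceil$ in (11) proves the bound.

(b) Here $n_r\le Ck(r+1)^{q-1}$, and the same choice of $R$ applies.

(c) Put $s^2=k\log(2p)/n$. If $s>1$, use $\|u\|_2\le2L$. If $G$ has no edges, take $R=0$. Otherwise $n_r\le k\nu^{2r}$ with $1<\nu<z$, and (11) is at most $C\{s^2\nu^{2R}+s(\nu/z)^R\}$. The choice $R=\lceil\log(1/s)/\log(z\nu)\rceil$ gives $Cs^{2\zeta}$. ∎
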